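# About the simulation of Archimax copulas from spectral samples alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mai's exact simulation algorithm for bivariate Archimax copulas draws from the Pickands measure and evaluates the Pickands dependence function and its derivative. We determine, in each dimension $d\ge2$, when these evaluations can be dispensed with. An exact algorithm that accesses an arbitrary Pickands measure only through independent draws exists if and only if the radial variable of the generator has a strictly positive, lower semicontinuous density. We bound the optimal worst-case expected number of draws from both sides by the sum of a finite-range Fisher information and a Besov norm. The two bounds differ only by constants and in the range, which lies below, respectively above, the critical value $\log d$. For Clayton generators with negative parameter, exact simulation of this kind is impossible. Apart from the extreme case, which cannot even be approximated, we find the exact order of the number of draws needed for a given total variation error.

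**Keywords:** Archimax copula, exact simulation, Pickands measure, Bernoulli factory, lower bound

**MSC 2020:** 65C05, 60E05, 62H05

## 1 Introduction

An Archimax copula in dimension $d\ge 2$ is built from two ingredients. The first is a random vector $Q$ on the unit simplex with $\mathbb E[Q_j]=1/d$, whose law is called the Pickands measure. The second is a radial variable $R>0$. They define the stable tail dependence function and the generator,
$$\ell(x)=d\,\mathbb E\big[\max_j x_jQ_j\big],\qquad \varphi(t)=\mathbb E\big[(1-t/R)_+^{d-1}\big].$$
We have $\|x\|_\infty\le\ell(x)\le\|x\|_1$, and $\varphi$ determines the law of $R$, see [14]. The family was introduced in [1] for $d=2$ and rests on the following result.

**Theorem 1.1.** (Charpentier et al. [2]) There is a random vector $S$ on $(0,\infty)^d$ with survival function $(1-\ell)_+^{d-1}$. If $R$ is independent of $S$, then $X=RS$ has survival function $\varphi\circ\ell$.

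The Archimax copula is the distribution function of $(\varphi(X_1),\dots,\varphi(X_d))$. Simulating it is equivalent to simulating $X$, whose law we denote by $\Pi_{\varphi,\ell}$.

For $d=2$, Mai [12] simulates $S$ exactly under three assumptions: $\ell$ can be evaluated exactly, so can the derivative of $\ell(x,1-x)$, and $Q$ can be simulated. The first two are restrictive when a model is specified only by a simulator for $Q$. In [17], for instance, $Q$ is the output of a neural network and $\ell$ is evaluated by a Monte Carlo average. The exact algorithm of [13] works in any dimension, but for known $p$-norms only.

On the other hand, draws of $Q$ suffice when $\varphi$ is a Laplace transform. Then $X$ is a scale mixture of a min-stable vector, which can be simulated as in [4]. To our knowledge, this is the only class of generators for which such an algorithm has been stated, and it excludes negative association. The present article determines how far one can get with Mai's third assumption alone.

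**Definition 1.2.** ($Q$-sampler) A *$Q$-sampler* reads independent copies of $Q$ one at a time, may use auxiliary randomness, and returns a measurable function of what it has seen at a stopping time $N$. We require $N<\infty$ almost surely for every Pickands measure. The sampler may depend on $\varphi$ and $d$, but not on the Pickands measure. Its *cost* and its *error* are the suprema, over all Pickands measures, of $\mathbb E[N]$ and of the total variation distance between the output law and $\Pi_{\varphi,\ell}$. It is *exact* if its error is zero.

We write $\mathcal N(\varphi,\varepsilon)$ for the infimum of the costs of $Q$-samplers with error at most $\varepsilon$, and $\mathcal N(\varphi)=\mathcal N(\varphi,0)$. Only draws of $Q$ are counted, and all other computations are free.

**Theorem 1.3.** (Feasibility) An exact $Q$-sampler for $\varphi$ exists if and only if $R$ has a lower semicontinuous density $(0,\infty)\to(0,\infty]$.

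To describe the cost, we call a density $g$ on $\mathbb R$ *regular* if it is strictly positive and has a locally absolutely continuous derivative. For a range $\rho>0$, let $\lambda_\rho(t)$ be the least $\lambda\ge0$ such that
$$\log\frac{g(t)}{g(t+s)}\le\lambda|s|+\lambda^2s^2\qquad\text{for all }|s|\le\rho. \tag{1}$$
With $\Delta_sf=f(\cdot+s)-f$, we put
$$B(f)=\|f''\|_1+\int_0^1\frac{\|\Delta_s^3f\|_1}{s^3}\,ds,\qquad J_\rho(g)=1+\int\lambda_\rho^2\,g+B(g).$$
Note that $\lambda_\rho\ge|g'|/g$, so the middle term is a finite-range version of the Fisher information. The functional $B$ is a seminorm for the Besov space $B^2_{1,1}$.

**Theorem 1.4.** (Cost of exact simulation) If $\mathcal N(\varphi)<\infty$, then $\log R$ has a regular density. For $0<\rho<\log d<\rho'$ there are constants $c,C>0$, depending only on $d,\rho,\rho'$, such that
$$c\,J_\rho(g)\le\mathcal N(\varphi)\le C\,J_{\rho'}(g)$$
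whenever $\log R$ has a regular density $g$.

Neither range can be moved across $\log d$, see Example 5.3. Our last result concerns the generators $\varphi_a(t)=(1-t)_+^{d-1+a}$, $a\ge0$, of the Clayton copulas with negative parameter $-1/(d-1+a)$. The central case of [12] is $d=2$, $a=0$.

**Theorem 1.5.** (Negative Clayton generators) For $\varphi_0$, every $Q$-sampler has error $1$. For fixed $d$ and $a>0$, as $\varepsilon\downarrow0$,
$$\mathcal N(\varphi_a,\varepsilon)\asymp\begin{cases}\varepsilon^{1-2/a},&0<a<2,\\ \log^2(1/\varepsilon),&a=2,\\ \log(1/\varepsilon),&a>2.\end{cases}$$

The closest earlier work outside copula theory concerns Bernoulli factories, which turn a coin of unknown bias $p$ into one of bias $f(p)$. Keane and O'Brien [10] characterize the feasible $f$, and we adapt their successive subtraction argument. Running time is related to the smoothness of $f$ in [7,16]. Huber [9] simulates $G/p$ from such a coin when $G$ is Gamma distributed with integer shape. We need this type of rescaling for arbitrary radial laws.

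Section 2 reduces the problem to one dimension and proves sufficiency in Theorem 1.3. Section 3 contains all lower bounds, and Section 4 the upper bound of Theorem 1.4. Section 5 completes the proof of Theorem 1.5 and gives examples, and Section 6 concludes. Throughout, $L=\log d$, and $c,C$ are positive constants that depend only on $d$ and on parameters explicitly held fixed.

## 2 Exact simulation in terms of $Q$ alone

The first auxiliary step isolates the one value of $\ell$ that matters. It combines the algorithm of [4] with the hitting scenario of [5]. For $p$-norms, a Beta mixture of this kind appears in [13].

**Lemma 2.1.** (Direction) With at most $d^2$ expected draws of $Q$, one can simulate $D$ in the unit simplex and $V\in(0,1]$ such that $VD/\ell(D)\sim S$.

**Proof.** Let $\Gamma_1<\Gamma_2<\dots$ be a unit rate Poisson process, marked with independent copies $Q^{(i)}$ of $Q$. Put $Z_j=\min_i\Gamma_i/(dQ_j^{(i)})$, so that $\mathbb P(Z>z)=e^{-\ell(z)}$. Only points up to the stopping time $d\max_jZ_j$ need to be read, and their expected number is $d\,\mathbb E[\max_jZ_j]\le d^2$.

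Almost surely, each minimum is attained by exactly one point. Let $K$ be the number of points that attain at least one minimum. The multivariate Mecke formula gives
$$\mathbb P(Z\in dz,\,K=k)=e^{-\ell(z)}\mu_k(dz).$$
Here $k!\,\mu_k$ is the image of $\prod_{i\le k}dt_i\,\mathbb P(Q\in dq^{(i)})$ under $z_j=\min_{i\le k}t_i/(d\,q_j^{(i)})$, restricted to configurations in which all minima are finite and every point attains one.

Scaling the $t_i$ shows that $\mu_k$ is homogeneous of degree $k$. Hence, given $K=k$, the variable $\ell(Z)$ is Gamma$(k)$ and independent of $D=Z/\|Z\|_1$. Given $(K,D)$, draw $V\sim\mathrm{Beta}(K,d-K)$, with $V=1$ if $K=d$. For an independent $G\sim\mathrm{Gamma}(d)$, the vector $S'=VD/\ell(D)$ satisfies $GS'\sim Z$. Theorem 1.1 with $\varphi(t)=e^{-t}$ gives $GS\sim Z$ as well.

The characteristic function of $\log G$ has no zeros. Therefore $\min_jS'_j/x_j\sim\min_jS_j/x_j$ for all $x\in(0,\infty)^d$, and $S'$ and $S$ have the same survival function. $\square$

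Put $\theta=-\log\ell(D)\in[0,L]$. If, given $(D,V)$, we can simulate $Y\sim\theta+\log R$, then
$$e^YVD\sim\Pi_{\varphi,\ell}. \tag{2}$$
The number $\theta$ is unknown, but it can be observed with exactly Gaussian noise.

**Lemma 2.2.** (Gaussian observations) Given $D$, a variable with law $N(\theta,1)$ can be simulated with at most $C$ expected draws of $Q$.

**Proof.** Comparing $\max_jD_jQ_j$ with a uniform variable yields a coin of bias $p=\ell(D)/d\ge d^{-2}$. By [8], for known $A>1$ and $\eta>0$, a coin of bias $q\le(1-\eta)/A$ can be turned into one of bias $Aq$ with at most $9.5A/\eta$ expected flips. With $b=\sqrt{1-d^{-2}}$, we thus obtain a coin of bias $(1-p)/b\le b$.

Let $M=-\log(1-b)$. Choose $k\ge1$ with probability $b^k/(kM)$ and flip this coin $k$ times. All flips are heads with probability $q=-\log(p)/M=(\theta+L)/M$.

Now propose $y$ from the density proportional to $e^{-y^2/2+My_+}$, and flip a Poisson$(M|y|)$ number of $q$-coins. Accept $y>0$ if all are heads, and $y<0$ if all are tails. The accepted value has density proportional to $e^{-y^2/2+Mqy}$, and the acceptance probability is at least $c$. Subtract $L$. Wald's identity bounds the expected number of draws. $\square$

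**Proof of sufficiency in Theorem 1.3.** Call $f:[0,L]\times\mathbb R\to(0,\infty]$ *admissible* if it is lower semicontinuous and each $f(\theta,\cdot)$ is a density. By assumption, $f_0(\theta,y)=g(y-\theta)$ is admissible for some density $g$ of $\log R$.

An admissible $f$ is an increasing limit of non-negative continuous functions with compact support. Their integrals in $y$ tend to $1$ uniformly in $\theta$, by Dini's theorem. Normalizing one of them gives a continuous, compactly supported $h\le\frac43f$ such that each $h(\theta,\cdot)$ is a density.

Let $\hat\theta_n$ be the mean of $n$ observations from Lemma 2.2, projected onto $[0,L]$. The continuous functions $\mathbb E_\theta[h(\hat\theta_n,y)]$ converge uniformly to $h$. They vanish outside a common compact set, on which $f$ is bounded away from zero. So one of them, say $\bar h$, satisfies $\bar h\le\frac32f$. The density $\bar h(\theta,\cdot)$ can be simulated from $n$ observations, and $2f-\bar h$ is again admissible.

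Iterating from $f_0$ gives $f_0=\sum_{k\le m}2^{-k}\bar h_k+2^{-m}f_m$ with admissible $f_m$. Hence $g(\cdot-\theta)=\sum_{k\ge1}2^{-k}\bar h_k(\theta,\cdot)$ in $L^1$. Choose $k$ with probability $2^{-k}$, simulate $Y$ from $\bar h_k(\theta,\cdot)$, and apply (2). $\square$

## 3 Lower bounds from the Cuadras–Augé family

A one-parameter family suffices for all lower bounds. Let $Q$ be a uniformly chosen vertex of the simplex with probability $p$, and the barycenter otherwise. Then
$$\ell_p(x)=p\|x\|_1+(1-p)\|x\|_\infty .$$
For $d=2$ this is the family of [12, Example 3.3]. We write $\Pi_p=\Pi_{\varphi,\ell_p}$ for the target and $\mathbb P_p$ for the law of a run of a given sampler. If $H$ of the $N$ draws are vertices, then for $p,q\in(0,1)$,
$$\frac{d\mathbb P_q}{d\mathbb P_p}=\Big(\frac qp\Big)^H\Big(\frac{1-q}{1-p}\Big)^{N-H}. \tag{3}$$
On the open cone $\mathcal C=\{x\in(0,\infty)^d:x_1>\max_{j\ge2}x_j\}$ we use the functions
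$$u=\frac{x_2+\dots+x_d}{x_1}\in(0,d-1),\qquad t_p=\log\ell_p(x)=\log x_1+\log(1+pu),$$
and we put $E=\{x\in\mathcal C:1/2<u<1\}$.

**Lemma 3.1.** (The target on the cone) Under $\Pi_p$ restricted to $\mathcal C$, the pair $(u,t_p)$ has distribution $w_p(u)\,du\otimes\mathbb P(\log R\in dt)$. Here $w_p(u)=w(u)\,p^{d-1}(1+pu)^{-d}$, and $w/(d-1)!$ is the density of a sum of $d-1$ independent standard uniform variables.

**Proof.** Let $U$ be uniform on the simplex and independent of $R$. The vector $X'=R(U_1,U_2/p,\dots,U_d/p)$ has survival function $\varphi(x_1+px_2+\dots+px_d)$, which equals $\varphi\circ\ell_p$ on $\mathcal C$. So its law agrees with $\Pi_p$ on all boxes with closure in $\mathcal C$, and hence on $\mathcal C$. There, $t_p(X')=\log R$. The ratios $v_j=X'_j/X'_1$, $j\ge2$, are independent of $R$ and have density $(d-1)!\,p^{d-1}(1+p\sum_jv_j)^{-d}$. The cone corresponds to $v\in(0,1)^{d-1}$. $\square$

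The next lemma makes $p$ random, as in the van Trees inequality [6]. Its first assertion completes the proof of Theorem 1.3.

**Lemma 3.2.** (Necessary smoothness) If an exact $Q$-sampler exists, then $\log R$ has a strictly positive, lower semicontinuous density $g$. If the sampler has finite cost $n$, then $n\ge1$, $g$ is regular, and $B(g)\le Cn$.

**Proof.** Let $p\sim\mathrm{Beta}(6,6)$ and let $X$ be the output. By Lemma 3.1, the event $X\in E$ has a positive probability depending only on $d$. Given this event and $p$, we have $t_p(X)\sim\log R$.

By (3), the conditional density $\pi$ of $p$ given the run is $\mathrm{Beta}(H+6,N-H+6)$. So on $\{X\in E\}$, the variable $t_p(X)$ has a conditional density $\hat g\in C^3(\mathbb R)$, which is positive exactly on the interval $(t_0(X),t_1(X))$. Consequently,
$$g(t)=\mathbb E[\hat g(t)\mid X\in E] \tag{4}$$
is a density of $\log R$. It is lower semicontinuous by Fatou's lemma.

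Let $t$ be in the support of $\log R$. With positive probability, $X\in E$, $1/3<p<2/3$ and $|t_p(X)-t|<1/20$. Then $t_p(X)$ is at distance at least $\log(9/8)>1/10$ from $t_0(X)$ and $t_1(X)$. Thus $g>0$ on $[t-1/20,t+1/20]$. Repeating the argument shows that $g>0$ everywhere.

Now let the cost be $n<\infty$. The targets for $p=0$ and $p=1$ are mutually singular, so $N\ge1$ almost surely. The function $\psi=\pi'/\pi$ satisfies
$$1\le|\psi'|\le\frac{N+10}{p^2(1-p)^2},\qquad|\psi''|\le2|\psi'|^{3/2}.$$
Put $A=\int\psi'^2\pi$. Integration by parts gives $\int\psi^4\pi=-3\int\psi^2\psi'\pi$, so $\int\psi^4\pi\le9A$. Since $\pi''=(\psi^2+\psi')\pi$ and $\pi'''=(\psi^3+3\psi\psi'+\psi'')\pi$, Hölder's inequality yields $\|\pi^{(k)}\|_1\le CA^{3/4}$ for $k\le3$. All derivatives of the inverse of $p\mapsto t_p(X)$ equal $p+1/u\in[1,3]$. Hence $\|\hat g'''\|_1\le CA^{3/4}$.

We have $\|\Delta_s^3\hat g\|_1\le\min\{8,s^3\|\hat g'''\|_1\}$, and the Landau–Kolmogorov inequality gives $\|\hat g''\|_1\le C\|\hat g'''\|_1^{2/3}$. Therefore
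$$B(\hat g)\le CA^{1/2}\le C(N+10)\int_0^1\frac{\pi(p)}{p^4(1-p)^4}\,dp .$$
The expectation of the right side is $C\,\mathbb E[(N+10)p^{-4}(1-p)^{-4}]\le Cn$. By Fubini's theorem, (4) may be differentiated twice, and $g$ is regular with $B(g)\le Cn$. $\square$

The following lemma is a pointwise relative of Wolfowitz's sequential Cramér–Rao inequality [18].

**Lemma 3.3.** (Change of measure) Fix $\eta\in(0,1/2)$ and $p\in[\eta,1-\eta]$. Let $\Phi$ be a measurable function of the output of a $Q$-sampler with cost $n<\infty$, and let $\mathbb P^\Phi_q$ be its law under $\mathbb P_q$. There is a function $m\ge0$ of $\Phi$ with $\mathbb E_p[m^2]\le Cn$ such that, for each $q\in[\eta,1-\eta]$, almost surely
$$\frac{d\mathbb P_q^\Phi}{d\mathbb P_p^\Phi}\ge\exp\big(-|q-p|\,m-(q-p)^2m^2\big).$$

**Proof.** Let $\Sigma=(H-Np)/(p(1-p))$. By Taylor's formula, the logarithm of (3) is at least $(q-p)\Sigma-(q-p)^2N/\eta^2$. Wald's second identity gives $\mathbb E_p[\Sigma^2]=\mathbb E_p[N]/(p(1-p))$. Take $m^2=\mathbb E_p[\Sigma^2+N/\eta^2\mid\Phi]$ and apply the conditional Jensen inequality. $\square$

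**Proof of the lower bound in Theorem 1.4.** Consider an exact sampler of cost $n<\infty$. By Lemma 3.2, it remains to show $\int\lambda_\rho^2g\le Cn$. Since $\rho<\log d$, there are $\eta\in(0,1/2)$ and $u_0\in(0,d-1)$ such that $t_{1-\eta}-t_\eta\ge\rho$ whenever $u>u_0$.

Apply Lemma 3.3 with $p=\eta$ and $\Phi=(u,\log x_1)$ on $\mathcal C$, giving $\Phi$ a separate value elsewhere. By Lemma 3.1, the likelihood ratio on $\mathcal C$ is $w_q(u)g(t_q)/(w_p(u)g(t_p))$. Since $|\log(w_q/w_p)|\le C|q-p|$, we obtain
$$\log\frac{g(t_p)}{g(t_q)}\le|q-p|(m+C)+(q-p)^2m^2.$$
By continuity, this holds almost surely for all $q\in[\eta,1-\eta]$ simultaneously.

If $u>u_0$, the shifts $s=t_q-t_p$ cover $[0,\rho]$, and $|q-p|\le Cs$. So (1) holds at $t=t_p$ for all $s\in[0,\rho]$ with $\lambda=C(1+m)$. Given $X\in\mathcal C$ and $u>u_0$, the variable $t_p$ has density $g$. Hence the least $\lambda$ that works for positive shifts satisfies $\int\lambda^2g\le C(1+\mathbb E_p[m^2])\le Cn$. The choice $p=1-\eta$ handles negative shifts in the same way. $\square$

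**Proof of the lower bounds in Theorem 1.5.** If $a=0$, then $R=1$. The sets $A_p=\{x\in(0,\infty)^d:\ell_p(x)=1\}$ are pairwise disjoint, and the output laws for $p\in(0,1)$ are mutually equivalent by (3). So $\mathbb P_p(X\in A_p)=0$ for all but countably many $p$. By Lemma 3.1 and symmetry, $\Pi_p(A_p)\ge d\int w_p\to1$ as $p\to1$. Thus the error is $1$.

If $a>0$, then $R\sim\mathrm{Beta}(d,a)$. Consider a sampler of cost $n<\infty$ and error at most $\varepsilon=\sigma^a$. Take $p=1/2$, $\eta=1/4$ and $\Phi=X$ in Lemma 3.3. For $s=2^{-k}$, $k\ge5$, the sets
$$E_s=\{x\in E:-s<t_p\le-s/2\}$$
are disjoint, and $\Pi_p(E_s)\ge cs^a$. For $q=p+4s$ we have $t_q\ge t_p+4s/3>0$ on $E_s$, so $\Pi_q(E_s)=0$.

If $s\ge C\sigma$, it follows that $\mathbb P_p(X\in E_s)\ge cs^a$ and $\mathbb P_q(X\in E_s)\le\sigma^a$. Lemma 3.3 and Jensen's inequality give
$$\log\big(c(s/\sigma)^a\big)\le\mathbb E_p[4sm+16s^2m^2\mid X\in E_s]\le1+20s^2\,\mathbb E_p[m^2\mid X\in E_s].$$
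Enlarging $C$ and summing over the disjoint sets, we obtain
$$n\ge c\sum_{C\sigma\le s=2^{-k}\le 1/32}s^{a-2}\log(s/\sigma).$$
This sum has order $\sigma^{a-2}$, $\log^2(1/\sigma)$ or $\log(1/\sigma)$ according as $a<2$, $a=2$ or $a>2$. $\square$

## 4 The upper bound via Gaussian mixtures

Let $\gamma_v$ be the $N(0,v)$ density and $P_vf=\gamma_v*f$. We call $f$ a *mixture* if $f=\int\gamma_v(\cdot-m)\,\nu(dm,dv)$ almost everywhere, for a positive measure $\nu$ on $\mathbb R\times(0,1]$. Its *price* is $\int v^{-1}d\nu$. The reason for this name is that $N(\theta+m,v)$ can be simulated from $\lceil1/v\rceil\le2/v$ observations of Lemma 2.2, by averaging and adding noise.

Fix $\rho'>L$ and $\delta=\min\{1,(\rho'-L)/3\}$, and let $g$ be regular with $J=J_{\rho'}(g)<\infty$.

**Proposition 4.1.** (Mixtures on windows) There are mixtures $f_k$, $k\in\mathbb Z$, with total price at most $CJ$, such that $f_k=g$ on $W_k=[k\delta-L,(k+1)\delta]$.

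Let $\nu_k$ be the corresponding mixing measures. Their total mass $\kappa$ is at most $CJ$.

**Algorithm 1.** Simulation of $X\sim\Pi_{\varphi,\ell}$ from draws of $Q$

1. Simulate $(D,V)$ according to Lemma 2.1.
2. Draw $(k,m,v)$ with probability $\nu_k(dm,dv)/\kappa$.
3. Simulate $Y\sim N(\theta+m,v)$ using Lemma 2.2.
4. If $k\delta\le Y<(k+1)\delta$, return $e^YVD$. Otherwise go to step 2.

For $y\in[k\delta,(k+1)\delta)$ we have $y-\theta\in W_k$. So one round accepts with subdensity $g(y-\theta)/\kappa$, and the algorithm is exact by (2). It needs $\kappa$ rounds on average, each with at most $CJ/\kappa$ expected draws. By Wald's identity, Proposition 4.1 therefore completes the proof of Theorem 1.4.

Representations of Besov functions as signed sums of Gaussians go back to Meyer [15], and higher-order corrections are used to approximate densities by mixtures in [11]. We need an exact representation with positive weights. Locally, we obtain it by adding a cushion. Fix a smooth $\zeta$ with $1_{[-2,2]}\le\zeta\le1_{[-3,3]}$.

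**Lemma 4.2.** (Local representation) For every $M$ there are $v_*\in(0,1]$ and $C_M$ with the following property. If $h\ge0$ is supported in $[-1,1]$, has an absolutely continuous derivative, and $B(h)\le M$, then for each $0<v\le v_*$ the function $h+P_v\zeta$ is a mixture of price at most $C_M/v$.

**Proof.** Note that $|h|,|h'|\le M$. Put $v_j=2^{-j}v/17$ for $j\ge0$. Telescoping the operators $1-(1-P_{v_j})^2$ gives, in $L^1$,
$$h=\sum_{j\ge0}P_{v_j}b_j,\qquad b_0=(2-P_{v_0})h,\qquad b_j=(2+P_{v_j})(1-P_{v_j})^2h\quad(j\ge1).$$
The $K$-functional is equivalent to the averaged modulus of smoothness [3, Chapter 6, §§2 and 5]. That is, for each $s>0$ there is $f$ with
$$\|h-f\|_1+s^3\|f'''\|_1\le\frac Cs\int_0^s\|\Delta_t^3h\|_1\,dt .$$
Since $\|(1-P_{s^2})^2f\|_1\le s^3\|f'''\|_1$, the right side with $s=\sqrt{v_j}$ bounds $\|b_j\|_1$ up to a constant. Summing a geometric series gives
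$$\sum_{j\ge1}\|b_j\|_1/v_j\le CM. \tag{5}$$

Next we move the negative weights to the coarsest scale. Write $e_w(x)=\exp(-x^2/(2w))$. For $0<\tau\le1/2$,
$$e_w=(1-\tau)^{-1/2}P_{\tau w}e_{(1-\tau)w},\qquad e_{2w}=(1-\tau/2)^{-1/2}P_{\tau w}e_{(2-\tau)w}.$$
As $(1-\tau)^{-1/2}\le1+\tau$, the function $(1+\tau)e_{2w}-e_w$ is a mixture of price at most $C/(\tau\sqrt w)$ for $w\le1$.

Apply this with $w=2^iv_j$ and $\tau_i=2^{-1-i/4}$ for $i=0,\dots,j$. Add the results with the bounded weights $\prod_{l<i}(1+\tau_l)$, so that the sum telescopes, and divide by $\sqrt{2\pi v_j}$. We find that
$$F_j=\alpha_j\gamma_{2v_0}-\gamma_{v_j}$$
is a mixture of price at most $C/v_j$, for some $\alpha_j\le C2^{j/2}$. Therefore
$$h+P_v\zeta=\sum_{j\ge1}\big(P_{v_j}b_j^++F_j*b_j^-\big)+P_{v_0}b_*,\qquad b_*=P_{16v_0}\zeta+b_0-\sum_{j\ge1}\alpha_jP_{v_0}b_j^- .$$
By (5), the first sum is a mixture of price at most $CM$, and $\|b_*\|_1\le C(1+M)$. It remains to show that $b_*\ge0$.

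Let $G(x)=\exp(-(|x|-1)_+^2/(32v_0))$. The Gaussian tail bound gives $P_wh\le MG^4$ for $0\le w\le4v_0$. Hence $P_{v_0}|b_j|\le6MG^4$ for $j\ge1$. By (5), also $P_{v_0}|b_j|\le CM2^{-j}\sqrt{v_0}$. The geometric mean with weights $1/4$ and $3/4$ yields
$$P_{v_0}|b_j|\le CM\,2^{-3j/4}v_0^{3/8}G.$$
Similarly, $b_0^-\le\min\{MG^4,M\sqrt{v_0}\}\le Mv_0^{3/8}G$.

For small $v_0$ we have $P_{16v_0}\zeta\ge G/4$. This is clear on $[-2,2]$, and for $|x|>2$ it follows from $P_{16v_0}\zeta(x)\ge\gamma_{16v_0}(|x|-1)$. Thus $b_*\ge(1/4-CMv_0^{3/8})G\ge0$ once $v_*$ is small. $\square$

**Proof of Proposition 4.1.** *Step 1: the local scale of $g$.* Let $\beta$ be the measure with density
$$\delta^{-2}g+\lambda_{\rho'}^2g+|g''|+\int_0^1s^{-3}|\Delta_s^3g|\,ds,$$
so that $\beta(\mathbb R)\le CJ$. Define $r(x)$ as the unique $r>0$ with
$$r\,\beta([x-r,x+r])=\min_{[x-r,x+r]}g,$$
and let $I(x)=[x-r(x),x+r(x)]$. Then $r\le\delta$. The function $r$ is $1$-Lipschitz, because the inequality "$\le$" passes to subintervals.

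Since $\int_{I(x)}g'^2/g\le\beta(I(x))$, the Cauchy–Schwarz inequality bounds the oscillation of $\sqrt g$ on $I(x)$ by $(\frac12\min_{I(x)}g)^{1/2}$. Consequently,
$$\max_{I(x)}g\le3\min_{I(x)}g,\qquad\int_{I(x)}|g'|\le Cg(x),\qquad\frac{g(x)}{3r(x)}\le\beta(I(x))\le\frac{g(x)}{r(x)}. \tag{6}$$

We claim that $\int g/r^2\le CJ$. Fix a compact interval $K$. Successively choose $x_i\in K$ to minimize $r$ among those $x$ for which the interior of $I(x)$ misses all earlier $I(x_l)$. This process terminates. For $x\in K$, the first $I(x_i)$ that meets the interior of $I(x)$ satisfies $r(x_i)\le r(x)$, $|x-x_i|\le2r(x)$ and $g(x)\le9g(x_i)$. Hence
$$\int_K\frac g{r^2}\le9\sum_i\int\frac{g(x_i)\,dx}{\max\{r(x_i),|x-x_i|/2\}^2}\le C\sum_i\frac{g(x_i)}{r(x_i)}\le C\beta(\mathbb R),$$
which proves the claim.

*Step 2: a partition of unity.* Define $m_i$, $i\in\mathbb Z$, by $\int_0^{m_i}dx/r(x)=i/100$. Put
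$$r_i=r(m_i)/10,\qquad g_i=g(m_i),\qquad I_i=[m_i-r_i,m_i+r_i].$$
The Lipschitz property gives $|r_i-r_j|\le|m_i-m_j|/10$ and $r_i/20\le|m_{i\pm1}-m_i|\le r_i/5$. So the middle halves of the $I_i$ cover $\mathbb R$, intersecting intervals have comparable lengths, and the overlap is bounded. Normalizing bump functions gives a smooth partition of unity $\chi_i\ge0$, supported in $I_i$, with $|\chi_i^{(l)}|\le Cr_i^{-l}$ for $l\le3$. By Step 1, $\sum_ig_i/r_i\le CJ$.

Put
$$z_{ij}=1+\frac{|m_i-m_j|}{r_i},\qquad\omega_{ij}=\Big(\frac{r_j}{r_i}\Big)^{1/2}z_{ij}^{-3},\qquad\Lambda_i=\frac{r_i}{g_i}\sum_j\omega_{ij}\frac{g_j}{r_j}\ge1.$$
Since $r_j/r_i\le z_{ij}$, we have $\omega_{ij}\le\min\{r_j/r_i,r_i/r_j\}^{1/2}z_{ij}^{-2}$. The points $m_i$ with $r_i\in(s/2,s]$ are $s/40$-separated. Summing over dyadic $s$ therefore gives $\sum_i\omega_{ij}\le C$. From this, and from keeping a single term in the definition of $\Lambda_i$, we obtain
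$$\sum_i\frac{\Lambda_ig_i}{r_i}\le CJ,\qquad\frac1{\Lambda_i}\le\frac{g_i}{g_j}\,\omega_{ij}z_{ij}^6. \tag{7}$$

*Step 3: the cushions.* For $0<v\le1/2000$, let
$$\xi_i(x)=g_i\,(P_{v/\Lambda_i}\zeta)\big((x-m_i)/r_i\big).$$
The factors $\Lambda_i$ prevent the tails of cushions of many different widths from accumulating. We claim that, with $C$ independent of $v$,
$$r_j^l\,|\xi_i^{(l)}|\le C\omega_{ij}g_j\quad\text{on }I_j,\qquad\text{if }0\le l\le3\text{ and }|m_i-m_j|\le\rho'-\delta. \tag{8}$$
If $|m_i-m_j|\le5r_i$, then $r_j/r_i\in[1/2,3/2]$, $g_i\le3g_j$ and $\omega_{ij}\ge c$, so (8) is clear.

Otherwise write $z=z_{ij}>6$. By the definition of $r$, some $y\in I(m_i)$ has $\lambda_{\rho'}(y)\le1/r(m_i)$. Applying (1) from $y$ to $m_j$ gives $g_i/g_j\le3e^{2z^2}$. For $x\in I_j$, the point $(x-m_i)/r_i$ has distance at least $z/12$ from $[-3,3]$. The Gaussian tail bound and (7) now give
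$$\frac{r_j^l|\xi_i^{(l)}(x)|}{g_j}\le Cz^3\frac{g_i}{g_j}e^{-6\Lambda_iz^2}\le Cz^3\frac{g_i}{g_j}\frac{e^{-5z^2}}{\Lambda_i}\le C\omega_{ij}z^9e^{-z^2},$$
which proves (8).

*Step 4: assembly.* Let $\mathcal I_k$ be the finite set of indices $i$ for which $I_i$ meets $W_k$, and put $\Xi_k=\sum_{i\in\mathcal I_k}\xi_i$. Any $i,j\in\mathcal I_k$ satisfy $|m_i-m_j|\le\rho'-\delta$. So (8) gives $r_j^l|\Xi_k^{(l)}|\le C_1g_j$ on $I_j$ for $j\in\mathcal I_k$, with $C_1$ independent of $v$. With $\eta=1/(3C_1)$, define
$$f_k=\sum_{j\in\mathcal I_k}\big[\chi_j\,(g-\eta\,\Xi_k)+\eta\,\xi_j\big].$$
On $W_k$ these $\chi_j$ sum to $1$, so $f_k=g$ there. In the variable $y=(x-m_j)/r_j$, the $j$-th summand equals $\eta g_j(h+P_{v/\Lambda_j}\zeta)$, where $h$ is supported in $[-1,1]$. By (6), $h\ge0$.

Moreover, $B(h)\le M$ for a constant $M$ independent of $v,j,k$ and $g$. Indeed, the part of $h$ coming from $\chi_j\Xi_k$ has three bounded derivatives. For the other part, let $\tilde g(y)=g(m_j+r_jy)/g_j$. By (6), the functions $\tilde g$, $\tilde g'$, $\tilde g''$ and $\int_0^1s^{-3}|\Delta_s^3\tilde g|\,ds$ have bounded $L^1$-norms on $[-10,10]$. The bound follows from the product rule and its discrete version
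$$\Delta_s^3(\tilde g\chi)(y)=\sum_{l=0}^3\binom3l\Delta_s^l\tilde g(y)\,\Delta_s^{3-l}\chi(y+ls),$$
where $\chi$ is the rescaled $\chi_j$ and the terms with $l\le2$ have $L^1$-norm at most $Cs^3$.

Finally, take $v=\min\{v_*,1/2000\}$ with $v_*$ from Lemma 4.2. After rescaling, the $j$-th summand is a mixture of price at most $C\Lambda_jg_j/r_j$. Each $j$ belongs to at most $C$ sets $\mathcal I_k$, so (7) completes the proof. $\square$

## 5 Examples

### 5.1 Negative Clayton generators

**Proof of the upper bound in Theorem 1.5.** Here $g(t)$ is proportional to $e^{dt}(1-e^t)^{a-1}1_{\{t<0\}}$. Fix a smooth $\chi$ with $1_{(-\infty,-2]}\le\chi\le1_{(-\infty,-1]}$. For small $\sigma>0$, put
$$\tilde g(t)=g(t)\chi(t/\sigma)+\frac{\sigma^{a+1}}{\sigma^2+t^2}.$$
Then $\|\tilde g-g\|_1\le C\sigma^a$. By Theorem 1.1, an exact sampler for the normalized $\tilde g$ has error at most $C\sigma^a$ for $\varphi_a$. We bound its cost by Theorem 1.4 with $\rho'=L+1$.

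Write $x=\sigma+|t|$. Differentiation gives $|\tilde g^{(l)}|\le C\tilde g/\min\{1,x\}^l$ for $l\le3$. In particular, $\lambda_{\rho'}(t)\le C$ for $|t|\ge\rho'+1$.

Let $|t|\le\rho'+1$, so that $\tilde g(t)\le Cx^{a-1}$. If $|s|\le x/2$, then $\log(\tilde g(t)/\tilde g(t+s))\le C|s|/x$. If $|s|>x/2$, then $\tilde g(t+s)\ge\sigma^{a+1}/(9s^2)$, so the ratio is at most $C(x/\sigma)^{a+1}(s/x)^2$. Together these give
$$\lambda_{\rho'}(t)^2\le Cx^{-2}\log(ex/\sigma).$$

For the third differences, we use the mass of $\tilde g$ on $|t|\le4s$ when $s>\sigma$, and the third derivative otherwise. For $s\le1$ this yields
$$\|\Delta_s^3\tilde g\|_1\le Cs^a1_{\{s>\sigma\}}+Cs^3\Big(1+\int_{\max\{s,\sigma\}}^1x^{a-4}dx\Big).$$
Hence $B(\tilde g)\le C+C\int_\sigma^1x^{a-3}dx$, and the cost is at most
$$C\int_\sigma^1x^{a-3}\log(ex/\sigma)\,dx .$$
With $\sigma=c\,\varepsilon^{1/a}$, this has the stated order. $\square$

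For $d=2$, the transition from polynomial to logarithmic cost occurs at the Clayton parameter $-1/3$.

### 5.2 Further generators

**Example 5.1.** (Infeasible and expensive generators) No exact $Q$-sampler exists if $R$ is bounded, which covers all generators of the form (9) in [12]. A positive density is not sufficient either. If $F\subset(0,\infty)$ is a nowhere dense compact set of positive measure, the density proportional to $e^{-r}(1+1_F(r))$ has no lower semicontinuous version. For $g(t)=e^{-|t|}/2$, an exact $Q$-sampler exists and the Fisher information is $1$. Yet every exact $Q$-sampler has infinite cost, because $g$ is not regular.

**Example 5.2.** (The price of negative association) Let $d=2$, and let $\tau_\varphi$ be Kendall's tau of the Archimedean copula generated by $\varphi$. Then
$$\mathcal N(\varphi)\ge c\,(1+\tau_\varphi)^{-2}.$$
To see this, assume $\mathcal N(\varphi)<\infty$ and put $J=J_{1/2}(g)$. By [14], $1+\tau_\varphi=4\,\mathbb E[(1-R/R')_+]$ for an independent copy $R'$ of $R$. Since $\sup g\le\|g'\|_1\le\sqrt J$, the event $\log(R'/R)>1/(4\sqrt J)$ has probability at least $1/4$. So $1+\tau_\varphi\ge c/\sqrt J$, and Theorem 1.4 applies.

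The order is attained if $\log R\sim N(0,\sigma^2)$ with $\sigma\le1$. Then $1+\tau_\varphi\le C\sigma$, and Lemma 2.2 gives $\mathcal N(\varphi)\le C\sigma^{-2}$.

**Example 5.3.** (The range $\log d$ is critical) Let $0<\rho_1<\rho_2$ and $\eta=(\rho_2-\rho_1)/3$. Let $\psi$ be smooth with $1_{[1,\infty)}\le\psi\le1_{[0,\infty)}$, and for large $A$ take
$$g(t)\propto\exp\Big(-\frac{t^2}2-A\,\psi\Big(\frac t\eta\Big)-A^4\,\psi\Big(\frac{t-\rho_1-\eta}\eta\Big)\Big).$$
Points $t\le\eta$ do not reach the second step within range $\rho_1$, and all other points carry a factor $e^{-A}$. So $J_{\rho_1}(g)=O(A^3)$. Points in $(-\eta,0)$ pass the second step within range $\rho_2$, so $J_{\rho_2}(g)\ge cA^4$. Together with Theorem 1.4, this shows that its lower bound fails for every $\rho>\log d$ and its upper bound fails for every $\rho'<\log d$.

## 6 Conclusion and outlook

We have characterized the generators for which both evaluation assumptions of [12] can be removed, and bounded the resulting number of draws from both sides. The constants depend on $d$, and Theorem 1.4 says nothing at the critical range $\log d$ itself. The general upper bounds count draws of $Q$ only, so an efficient construction of the mixing measures remains to be found. The corresponding characterization for reciprocal Archimax copulas is also open.
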